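# The "scaling game" for echo state networks need not have a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks are tuned by multiplying a fixed weight matrix by a global factor α. For any window 1 ≤ α ≤ M we construct a tanh network, with specially chosen real weights and one input ranging over [−1, 1], that lacks echo states on a dense open subset of the window but has them outside a subset of arbitrarily small measure. For every null sequence, there is a scaling with echo states at which the influence of the initial state exceeds that sequence infinitely often.

*key words:* recurrent neural networks, echo state property, rotation number

**Zusammenfassung.** Zu jedem Intervall [1, M] von Skalierungsfaktoren wird ein tanh-Netz mit speziell gewählten Gewichten konstruiert, das die Echo-State-Eigenschaft dort genau auf einer nirgends dichten Menge von beinahe vollem Maß besitzt.

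*Stichwörter:* rekurrente neuronale Netze, Echo-State-Eigenschaft, Rotationszahl

## 1 Introduction

A recurrent network has echo states when its input history fixes its present state. Jaeger [6] proposed to find such networks by a "scaling game": take a weight matrix $\mathbf W$ and vary a global factor $\alpha$. For tanh units and an input range containing zero, his Proposition 3 guarantees echo states below a value $\alpha_{\min}$ and excludes them above a value $\alpha_{\max}$. He asked how far the sufficient condition can be relaxed.

This article asks what can happen between the two values. One would expect a threshold, which better criteria would locate more and more closely. We show that there need not be one. In a suitably built network with input range $[-1,1]$, echo states hold for 99% of the spectral radii between 0.01 and 1, and yet they hold on no subinterval of this range.

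The viewpoint is that of a worst case: the weights are designed, not drawn at random. The closest earlier results are the networks of [16], which lack echo states at spectral radius below one, and the critical networks of [11], which forget at a power-law rate.

Section 2 states the results and what they imply for echo state criteria.

Section 3 describes the construction, first informally and then in full.

Section 4 compares it with earlier work and lists open questions. The proofs are in the appendices.

## 2 Echo states under global scaling

We consider networks with $N$ internal units, one input unit, no bias and no output feedback:

$$\mathbf x(n+1)=\tanh\big(\mathbf W^{\rm in}u(n+1)+\alpha\mathbf W\mathbf x(n)\big).\tag{1}$$

Inputs range over $U=[-1,1]$ and states over $A=[-1,1]^N$. Distances are Euclidean.

**Definition 1** *The network has* echo states *at scaling $\alpha$ if every left-infinite input sequence admits only one left-infinite state sequence obeying (1). The set $S$ of all such $\alpha>0$ is the* scaling set. *We write $\delta_h(\alpha)$ for the largest distance between two states obtained from initial states in $A$ by a common input sequence of length $h$.*

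The number $\delta_h(\alpha)$ is continuous in $\alpha$ and nonincreasing in $h$. By [6, Prop. 5], $\alpha\in S$ if and only if $\delta_h(\alpha)\to0$. By [6, Prop. 3],

$$(0,\alpha_{\min})\subseteq S\subseteq(0,\alpha_{\max}],$$

where $1/\alpha_{\min}$ is the largest singular value of $\mathbf W$ and $1/\alpha_{\max}$ is its spectral radius. Our main result is the following.

**Proposition 1** *Let $M>1$ and $0<\eta<M-1$. There are a network (1) with $N=6861$ and $\mathbf W^3=0$, and a continuous monotone function $R:[1,M]\to\mathbb R$ that takes no irrational value twice, such that:*

*(a) a scaling $\alpha\in[1,M]$ has echo states if and only if $R(\alpha)$ is irrational;*

*(b) $S\cap[1,M]$ is nowhere dense;*

*(c) $[1,M]\setminus S$ has Lebesgue measure less than $\eta$.*

Here $\alpha_{\max}=\infty$. To place the window at the top of a finite scaling range, add an isolated unit with self-weight $1/M$. It has echo states for $\alpha\le M$, so $S\cap[1,M]$ is unchanged, and the scaled matrix now has spectral radius $\alpha/M$. Taking $M=100$ gives the example of the introduction.

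The same network shows that the null sequence in Jaeger's characterization by uniform state contraction cannot be given any rate.

**Proposition 2** *Consider the network of Proposition 1.*

*(a) For every null sequence $(\varepsilon_h)$, the scalings $\alpha\in S\cap[1,M]$ with $\delta_h(\alpha)>\varepsilon_h$ for infinitely many $h$ are dense in $S\cap[1,M]$.*

*(b) Its scaling set is not a countable union of closed sets. By contrast, the scaling set of every network is a countable intersection of open sets.*

It also limits what a relaxed sufficient condition can achieve.

**Proposition 3** *Let a condition on $(\mathbf W^{\rm in},\mathbf W)$ be sufficient for echo states with $U=[-1,1]$. Suppose it has at least one of these properties:*

1. *it is preserved when $\mathbf W$ is multiplied by a factor in $(0,1)$;*
2. *it defines an open set of weights;*
3. *for each $N$ it is a first-order formula over the reals, built from $+,\cdot,<,\exp$ and real constants.*

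*Then, for the network of Proposition 1, $(\mathbf W^{\rm in},\alpha\mathbf W)$ meets the condition for at most finitely many $\alpha\in[1,M]$.*

This covers bounds on norms and joint spectral radii, linear matrix inequalities, and polynomial Lyapunov functions of bounded degree. Every such test certifies a null set in the window, although nearly the whole window has echo states.

## 3 How to build the network

### 3.1 The idea, informally, with a toy example

The construction has two parts. The first keeps a network exactly critical over a whole range of scalings.

Consider a loop of two layers. The first receives a signal $z$ and the input $u$. It has the four units $\tanh z$, $\tanh(z\pm u)$ and $\tau=\tanh u$. For small $z$,

$$Y=\tanh z-\tfrac12\tanh(z+u)-\tfrac12\tanh(z-u)\approx\tau^2z .$$

The second layer has the two units $\tanh(\alpha(Y\pm\tau))$, and $\alpha$ times their mean is the next $z$. The small-signal gain of the loop is therefore

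$$(\alpha\tau)^2\operatorname{sech}^2(\alpha\tau).$$

It depends on $\alpha$ and $u$ only through the product $\alpha\tau$. Once $\alpha$ is large enough, its maximum over the inputs does not depend on $\alpha$ at all. We normalize this maximum to one. Echo states are then decided by the nonlinear terms at the maximizing input, and that input moves with $\alpha$.

The second part designs the nonlinear terms. We take $z\in\mathbb R^4$ and let it encode a short arc on a circle. The direction of $z$ gives the position of the arc and the phase of a clock, and $|z|^2$ gives the half-length. The network carries the arc along a periodically forced flow and trims a little from both ends. Other inputs only trim more.

If the flow has irrational rotation number, it preserves a measure of arcs, and the trimming keeps reducing this measure. No arc can then have an infinite past. If the rotation number is rational, an arc can grow out of a periodic orbit, and this gives a second state sequence.

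### 3.2 A flow on the torus

For $\theta\in\mathbb R$ and $0<a\le\frac12$ consider

$$\frac{d\omega}{d\varphi}=v_\theta(\varphi,\omega)=\theta+\frac a{D(\varphi,\omega)},\qquad D=3-\cos\varphi-\cos\omega .\tag{2}$$

Let $\Phi(\varphi_1,\varphi_0,\omega)$ be the value at time $\varphi_1$ of the solution that equals $\omega$ at time $\varphi_0$. Put

$$f=\Phi(2\pi,0,\cdot),\qquad \operatorname{rot}(\theta)=\lim_{\varphi\to\infty}\Phi(\varphi,0,\omega)/\varphi .$$

We use the following classical facts [7, Chs. 11, 12].

- The function rot is continuous and nondecreasing, and takes no irrational value twice.
- It equals $p/q$ exactly when $f^q-2\pi p$ has a fixed point.
- (Denjoy) If $\operatorname{rot}(\theta)$ is irrational, there is an increasing homeomorphism $\Gamma$ of $\mathbb R$ with $\Gamma(\omega+2\pi)=\Gamma(\omega)+2\pi$ and $\Gamma\circ f=\Gamma+2\pi\operatorname{rot}(\theta)$.

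**Proposition 4** *(a) For all but countably many $a$, the map $f^q-2\pi p$ is not the identity for any $\theta$ and any integers $p$ and $q\ge1$, and rot takes each rational value on a nondegenerate interval. We call such $a$* admissible.

*(b) The measure of $\{\theta\in[0,2]:\operatorname{rot}(\theta)\in\mathbb Q\}$ tends to zero as $a\to0$.*

### 3.3 Maps that carry arcs

For $z=(z_1,z_2)\in\mathbb C^2=\mathbb R^4$ write

$$\rho_j=|z_j|^2,\quad s=\rho_1+\rho_2,\quad b=\frac{\rho_1-\rho_2}s,\quad \varphi=2\arg z_1,\quad \omega=2\arg z_2 .$$

The *arc* of $z$ is $I(z)=[\omega-s,\omega+s]$, placed at time $\varphi$.

The function $\rho_1\rho_2D=3\rho_1\rho_2-\rho_2\operatorname{Re}z_1^2-\rho_1\operatorname{Re}z_2^2$ is a polynomial on $\mathbb R^4$. Put $Q=(\rho_1\rho_2D)^2$ and $v'=\partial v_\theta/\partial\omega$. Then $Q$, $s^4b$,

$$Qv_\theta=\theta Q+a\rho_1\rho_2(\rho_1\rho_2D)\quad\text{and}\quad Qv'=-a\rho_1^2\rho_2\operatorname{Im}z_2^2$$

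are homogeneous polynomials of degree 8. Hence

$$X_\theta(z)=\Big(z_1\big[\tfrac12Q(v'+i)-s^4b\big],\ \ z_2\big[\tfrac12Q(v'+iv_\theta)+s^4b\big]\Big)$$

is a homogeneous polynomial map of degree 9. It has the form $X_\theta=X_0+\theta X'$.

**Definition 2** *An* arc family *with constants $c,C,\kappa$ is a family of maps $F_u=g(u)H_u$ of $\mathbb R^4$, $u\in U$, with $F_u(z)$ bounded and jointly continuous, which satisfies the following.*

*(H1) There are $\kappa_u\in[\kappa/2,2\kappa]$, $c_u\in[c/2,2c]$ and $\theta(u)\in[0,2]$ such that*

$$\big|H_u(z)-z-\kappa_uX_{\theta(u)}(z)+c_us^5z\big|\le C|z|^{15}\quad\text{for }|z|\le1 .$$

*(H2) $|H_u(z)|<|z|$ whenever $s\ge\kappa/c$.*

*(H3) $0\le g\le1$, and some $u_*\in U$ satisfies $g(u_*)=1$ and $(\theta(u)-\theta(u_*))^2\le C(1-g(u))$ for all $u$.*

*A* backward orbit *is a sequence $(z(n))_{n\le0}$ with $z(n+1)=F_{u(n)}(z(n))$ for some inputs $u(n)\in U$.*

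**Proposition 5** *For $0<c\le1$ and $C\ge1$ there is $\kappa_0>0$ with the following property. If $a$ is admissible and $0<\kappa\le\kappa_0$, an arc family with constants $c,C,\kappa$ has no nonzero backward orbit if and only if $\operatorname{rot}(\theta(u_*))$ is irrational.*

### 3.4 Formal description of the network

The network depends on $a$ and on four small numbers $c,\kappa,\beta,\mu\in(0,1]$.

**Form gated triples.** By the addition formula for tanh,

$$\psi(t,y):=\tanh t-\tfrac12\tanh(t+y)-\tfrac12\tanh(t-y)=\tanh^2y\cdot\chi(t,y),$$

where

$$\chi(t,y)=\frac{\tanh t\,(1-\tanh^2t)}{1-\tanh^2t\,\tanh^2y}.$$

The function $\chi$ is analytic, odd in $t$, even in $y$, and bounded by 1. Let $\chi_k(y)$ be its Taylor coefficient of $t^k$. Then $\chi_1=1$. Also $\chi_k(0)\ne0$ for every odd $k$, because $\chi(t,0)=-\frac12\tanh''t$.

**Prepare a nearly linear response.** Let $\Xi(t)=t-C_0\int_0^t\sin^{14}(y/2)\,dy$, with $C_0$ chosen so that $\Xi(\pi)=0$. Then $\Xi'$ is an even trigonometric polynomial of degree 7 and mean zero, so $\Xi(t)=\sum_{j=1}^7e_j\sin jt$. Since $\Xi(t)=t+O(t^{15})$,

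$$\sum_je_jj=1,\qquad \sum_je_jj^k=0\quad(k=3,5,\dots,13).\tag{3}$$

Put $\sigma(z,y)=\sum_je_j\chi(jz,y)$, applied to each real coordinate of $z$. Then $\sigma(z,y)=z+O(|z|^{15})$.

**Prepare the polynomial terms.** The odd polynomials of degree at most 13 on $\mathbb R^4$ form a space of dimension 1344. It is spanned by the polynomials $\sum_{k=1,3,\dots,13}(\mathbf l\cdot z)^k$ with $\mathbf l\in\mathbb R^4$. Indeed, rescaling $\mathbf l$ separates the degrees, and the $k$-th powers of linear forms span the forms of degree $k$. Fix $\mathbf l_1,\dots,\mathbf l_{1344}$ giving a basis.

Let $P$ be a homogeneous polynomial map of odd degree $k\le13$. There are $\mathbf r_i\in\mathbb R^4$, linear in $P$, such that $\sum_i\mathbf r_i(\mathbf l_i\cdot z)^j$ equals $P(z)$ for $j=k$ and vanishes for the other odd $j\le13$. Define the bounded map

$$\widehat P(z,y)=\frac1{\chi_k(0)}\sum_i\mathbf r_i\,\chi(\mathbf l_i\cdot z,y)=\frac{\chi_k(y)}{\chi_k(0)}P(z)+O(|z|^{15}).\tag{4}$$

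With $P_0(z)=-s^5z$, put

$$B(z,y)=\sigma(z,y)+c\,\widehat P_0(z,y)+\kappa\,\widehat X_0(z,y)+\kappa\,\frac{\tanh^22y}{4\tanh^2y}\,\widehat{X'}(z,2y),$$

where the fraction is read as 1 at $y=0$.

**Set up the first layer.** It receives $z(n)=\alpha Z(\mathbf x(n-1))$, where the linear map $Z$ is defined below. Its units at time $n$ are:

- $\tanh(\mathbf l_i\cdot z(n)+m\beta u(n))$ for $1\le i\le1344$ and $m=0,\pm1,\pm2$;
- $\tanh(jz^{(i)}(n)+m\beta u(n))$ for the four real coordinates $z^{(i)}$, $1\le j\le7$ and $m=0,\pm1$;
- $\tau(n)=\tanh\beta u(n)$.

The vector $Y(n)=\tau(n)^2B(z(n),\beta u(n))$ is a fixed linear combination of triples $\psi$, and hence of these units.

**Set up the second layer.** Let $w=2/\tanh\beta$ and $G_0=\max_\xi\xi^2\operatorname{sech}^2\xi$. The units at time $n+1$ are

$$x^\pm_{ij}=\tanh\big(\alpha(\mu jY^{(i)}(n)\pm w\tau(n))\big),\qquad 1\le i\le4,\ 1\le j\le7 .$$

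Close the loop by

$$Z^{(i)}=\frac{w^2}{2\mu G_0}\sum_je_j\,(x_{ij}^++x_{ij}^-).$$

This is a network of the form (1), with $\mathbf W$ and $\mathbf W^{\rm in}$ independent of $\alpha$. It has $6720+84+1+56=6861$ units. One pass through the loop defines maps $F_u$, depending on $\alpha$, with

$$z(n+2)=F_{u(n)}(z(n)).\tag{5}$$

**Proposition 6** *The matrix satisfies $\mathbf W^3=0$. Given $M$, there are $c$ and $C$ such that the following holds for all sufficiently small $\kappa,\beta,\mu$. For every $a\in(0,\frac12]$ and $\alpha\in[1,M]$, the maps (5) form an arc family with constants $c,C,\kappa$. The map $\alpha\mapsto\theta(u_*)$ does not depend on $a$ and is a diffeomorphism from $[1,M]$ onto a subinterval of $[0,2]$.*

### 3.5 Comments

- Wherever echo states fail in the window, a constant input already shows it.
- Where they hold, the echo state depends only on the last two inputs. The slow quantity in Proposition 2 is thus the influence of the initial state, not that of old inputs.
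- Any further reservoir with largest singular value below $1/M$ can be placed alongside without changing $S\cap[1,M]$.
- The weights satisfy exact relations. Nothing is claimed about perturbed weights or about scalings outside the window.

## 4 Discussion

Earlier work on the range between $\alpha_{\min}$ and $\alpha_{\max}$ has followed three lines.

1. Diagonal scaling [4, 16] enlarges the interval on which echo states are guaranteed. Mayer [11] adds the endpoint $\alpha_{\min}$ and exhibits power-law forgetting there.
2. Yildiz, Jaeger and Kiebel [16] use bifurcations to show that echo states can fail below $\alpha_{\max}$. The range has also been explored numerically [3].
3. Other work ties the property to a particular input [10], or relates the various notions of forgetting without giving rates [12].

We know of no earlier example of a scaling set with infinitely many components. In ours the set has uncountably many, and by Proposition 2(b) it lies as high in the Borel hierarchy as a scaling set can.

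Outside neural networks, stability is known to have no algebraic or analytic criterion [2, 5, 9], and it is undecidable for polynomial vector fields [8, 14]. Those results vary the coefficients of a system freely. In the scaling game only one overall factor varies, and this ordinarily moves a system off the stability boundary at once. For switched linear systems, for instance, the stable scalings always form an interval. The gain identity of Section 3.1 removes this obstacle, and the arc argument controls all input sequences together.

Several ingredients are borrowed. Describing a homogeneous system by an angular flow and a radial rate is a standard device, used for example in [8, 14]. Phase locking on a dense set of small measure goes back to Arnold [1]. The distortion estimate in Appendix B is that of Denjoy and Schwartz. Building polynomials from Taylor coefficients of the activation function is standard in approximation theory [13], and $\Xi$ is the symbol of a central difference formula.

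Some questions remain open:

1. Which sets occur as scaling sets for $U=[-1,1]$?
2. How few units suffice for infinitely many components?
3. Can the window begin arbitrarily close to $\alpha_{\min}$?
4. Does a similar example exist with a finite input alphabet?

## A Proof of proposition 4

"(a)": Fix $p$ and $q\ge1$, and let $a$ range over $\mathbb R$. The function $f^q(\omega)-\omega-2\pi p$ is analytic in $(\theta,a,\omega)$. It has positive $\theta$-derivative and tends to $\pm\infty$ with $\theta$. So it has a unique zero $\theta=t(a,\omega)$, which is analytic on $\mathbb R^2$, and $t(0,\omega)=p/q$.

The series $1/D=\frac13\sum_n\big((\cos\varphi+\cos\omega)/3\big)^n$ shows that all Fourier coefficients $D_{jk}$ of $1/D$ are positive. Differentiation at $a=0$ gives

$$\partial_at(0,\omega)=-\frac1{2\pi q}\int_0^{2\pi q}\frac{d\varphi}{D(\varphi,\omega+p\varphi/q)}=-\sum_{jq+kp=0}D_{jk}e^{ik\omega}.$$

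The term $(j,k)=(-p,q)$ makes this nonconstant. Hence for some $\omega_1,\omega_2$ the analytic function $a\mapsto t(a,\omega_1)-t(a,\omega_2)$ is not identically zero. It has countably many zeros.

Discard these zeros for all $p,q$. For each remaining $a$, the function $t(a,\cdot)$ is nonconstant, so $f^q-2\pi p$ is never the identity. The set where $\operatorname{rot}=p/q$ is the range of $t(a,\cdot)$, a nondegenerate interval.

"(b)": This is a known consequence of Arnold's local conjugacy theorem [1], which we use in the following form. Call $r$ *$\gamma$-Diophantine* if $|r-p/q|\ge\gamma q^{-3}$ for all $p$ and $q\ge1$. For each $\gamma>0$ there is $\epsilon>0$ such that, if the lift $f$ of a circle diffeomorphism has $\gamma$-Diophantine rotation number $r$ and is holomorphic with $|f(\omega)-\omega-2\pi r|<\epsilon$ on $|\operatorname{Im}\omega|<\frac14$, then the conjugacy $\Gamma$ is analytic and $|\Gamma'-1|<\gamma$.

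In our case $0\le\operatorname{rot}(\theta)-\theta\le a$. Moreover $f(\omega)-\omega-2\pi\theta=O(a)$ on that strip, uniformly in $\theta$, because $|D|>\frac12$ for $|\operatorname{Im}\omega|\le\frac12$. So for small $a$ the theorem applies throughout the set $\mathcal D$ of those $\theta\in[0,2]$ for which $\operatorname{rot}(\theta)$ is $\gamma$-Diophantine.

For $\theta\in\mathcal D$ put $\hat\Gamma(\varphi,\omega)=\Gamma(\Phi(0,\varphi,\omega))+\operatorname{rot}(\theta)\varphi$. Then $\hat\Gamma-\omega$ is periodic in both variables, and $0<\partial_\omega\hat\Gamma\le1+2\gamma$ for small $a$. Along a solution of (2) with another parameter $\theta'$,

$$\frac{d\hat\Gamma}{d\varphi}=\operatorname{rot}(\theta)+(\theta'-\theta)\,\partial_\omega\hat\Gamma .$$

Therefore rot is $(1+2\gamma)$-Lipschitz on $\mathcal D$. The image of $\mathcal D$ contains all $\gamma$-Diophantine numbers in $[a,2]$, which have measure at least $2-a-O(\gamma)$. So $\mathcal D$ has measure at least $(2-a-O(\gamma))/(1+2\gamma)$. Let $a\to0$ and then $\gamma\to0$. ∎

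## B Proof of proposition 5

**Part 1: one step.** Constants in $O(\cdot)$ depend only on $c$ and $C$. We consider $0<s\le s_*:=2\kappa/c$. On this range $s^7=O(\kappa s^6)$ and $s^7=O(\kappa^3s^4)$. A tilde marks the quantities belonging to $H_u(z)$.

By (H1), up to an error $O(|z|^{15})$, the map $H_u$ multiplies $z_1$ and $z_2$ by

$$1+\kappa_u\big[\tfrac12Q(v'+i)-s^4b\big]-c_us^5\quad\text{and}\quad1+\kappa_u\big[\tfrac12Q(v'+iv_{\theta(u)})+s^4b\big]-c_us^5 .$$

Both factors are $1+O(s^4)$. Taking squared moduli gives

$$\tilde s=s+\kappa_usQv'-2\kappa_us^5b^2-2c_us^6+O(s^8),\tag{6}$$

$$\tilde b=b-2\kappa_us^4b(1-b^2)+O(s^7).\tag{7}$$

If $|b|\le\frac12$, then $\rho_1,\rho_2\ge s/4$. Taking arguments, with the nearby real lifts of the angles, gives

$$\tilde\varphi=\varphi+\kappa_uQ+O(s^7),\qquad\tilde\omega=\omega+\kappa_uQv_{\theta(u)}+O(s^7).\tag{8}$$

We always have $|Qv'|\le s^4/32$, and $Q\ge9s^4/256$ when $|b|\le\frac12$. For small $\kappa$ it follows that $s/2\le\tilde s\le2s$, and that:

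(i) if $|b|\ge\frac12$, then $\tilde s<s$;

(ii) if $|b|\le\frac12$, then $|\tilde b|<\frac12$ and $\kappa s^4/100\le\tilde\varphi-\varphi\le1$.

Multiplication by $g=g(u)>0$ leaves $\tilde b,\tilde\varphi,\tilde\omega$ unchanged and replaces $\tilde s$ by $g^2\tilde s$.

From now on $\Phi$ is the flow with parameter $\theta_*=\theta(u_*)$. For $|b|\le\frac12$, Taylor's formula and (8) give

$$\Phi(\tilde\varphi,\varphi,\omega\pm s)=\omega\pm s+\kappa_uQ\,(v_{\theta_*}\pm sv')+O(\kappa s^6).$$

The margins between the transported old arc and the new arc are therefore

$$\begin{aligned}d_\pm&:=\pm\big[\Phi(\tilde\varphi,\varphi,\omega\pm s)-(\tilde\omega\pm g^2\tilde s)\big]\\&=(1-g^2)\tilde s+2\kappa_us^5b^2+2c_us^6\pm\kappa_uQ\,(\theta_*-\theta(u))+O(\kappa s^6).\end{aligned}\tag{9}$$

The first term is at least $(1-g)s/2$. By (H3) and the inequality of arithmetic and geometric means,

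$$\kappa_uQ\,|\theta_*-\theta(u)|=O\big(s^4\sqrt{1-g}\,\big)\le(1-g)s/2+O(s^7).$$

Thus $d_\pm\ge cs^6-O(\kappa s^6)>0$ for small $\kappa$. This fixes $\kappa_0$ and proves:

(iii) if $|b|\le\frac12$ and $g(u)>0$, then $I(F_u(z))$ lies in the interior of $\Phi(\tilde\varphi,\varphi,I(z))$.

Finally, let $u=u_*$ and $|b|\le s\le\frac12$. By (6) and (7),

$$|\tilde b|\le s-\tfrac32\kappa_us^5+O(s^7),\qquad\tilde s\ge s-\tfrac1{32}\kappa_us^5-O(s^6).$$

Together with (9), this gives a number $\bar s\in(0,\min(s_*,\frac12)]$, depending on $\kappa$, such that:

(iv) if $u=u_*$ and $|b|\le s\le\bar s$, then $|\tilde b|\le\tilde s$ and $d_\pm=O(s^6)$.

**Part 2: irrational rotation number.** Let $\Omega$ be the set of endpoints of backward orbits. It is bounded, and it is closed by a diagonal argument. Each $z'\in\Omega$ has a predecessor $z\in\Omega$ with $z'=F_u(z)$. If $z'\neq0$, then $z\ne0$ and $g(u)>0$. Suppose that $\Omega\ne\{0\}$.

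First take $z'\in\Omega$ of maximal norm. Its predecessor satisfies $|z|\le|z'|\le|H_u(z)|$, so $s<\kappa/c$ by (H2). Hence $|z'|^2\le2s<s_*$, and Part 1 applies on all of $\Omega\setminus\{0\}$.

Next suppose that the compact set $\{z\in\Omega:|\rho_1-\rho_2|\ge s/2\}$ contains a nonzero point, and take $z'$ of maximal norm in it. By (ii) its predecessor lies in the same set, and by (i) the predecessor has larger norm. This is impossible, so $|b|<\frac12$ on $\Omega\setminus\{0\}$.

Now use Denjoy's conjugacy to define

$$V(z)=\Gamma(\Phi(0,\varphi,\omega+s))-\Gamma(\Phi(0,\varphi,\omega-s)),\qquad V(0)=0 .$$

The two identities for $\Gamma$ show that $V$ does not depend on the lifts of $\varphi$ and $\omega$. It is continuous on $\Omega$ and positive off zero. Take $z'\in\Omega$ maximizing $V$. By (iii) its predecessor has a larger value of $V$, a contradiction. So $\Omega=\{0\}$.

**Part 3: rational rotation number.** Let $\operatorname{rot}(\theta_*)=p/q$. We use the constant input $u_*$.

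The map $\bar f=f^q-2\pi p$ has fixed points, and it is not the identity because $a$ is admissible. Choose a nondegenerate compact interval $J$, disjoint from $\bar f(J)$, inside a component of the complement of the fixed point set. The intervals $\bar f^{-j}(J)$ are disjoint and lie in that component, so their lengths sum to at most $2\pi$.

Let $\ell(\varphi)$ be the length of $\Phi(\varphi,0,J)$. Over bounded time spans it changes by bounded factors. Hence $\ell$ is bounded and integrable on $(-\infty,1]$. For $\varphi\le1$, the quantity

$$\log\partial_\omega\Phi(\varphi,0,\omega)=\int_0^\varphi v'(t,\Phi(t,0,\omega))\,dt$$

varies over $\omega\in J$ by at most $\max|\partial_\omega v'|\int_{-\infty}^1\ell$. So there is $K_0$ with

$$\ell(\varphi)/K_0\le\partial_\omega\Phi(\varphi,0,\omega)\le K_0\,\ell(\varphi)\qquad(\varphi\le1,\ \omega\in J).\tag{10}$$

Fix an interval $J_0\subseteq J$ of small length $\lambda$, and an integer $k\ge1$. Start from a point with $b=0$, time $\varphi_0=-k$ and arc $\Phi(-k,0,J_0)$. Such a point exists, since $\sqrt{s/2}\,(e^{i\varphi/2},e^{i\omega/2})$ realizes any $(\varphi,\omega,s)$. Let $\varphi_n,s_n,b_n,I_n$ belong to its $n$-th iterate, and put $J_n=\Phi(0,\varphi_n,I_n)$. We follow the orbit until $\varphi_n\ge0$ for the first time.

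If $J_n\subseteq J_0$, then (10) gives $s_n\le K_0\lambda\ell(\varphi_n)$, which is at most $\bar s$ for small $\lambda$. By (ii), (iii), (iv) and induction, we therefore have $|b_n|\le s_n$, $\varphi_n\le1$ and $J_{n+1}\subseteq J_n$ throughout. The same statements bound the loss of length in one step:

$$|J_n|-|J_{n+1}|\le K_1\frac{s_n^6}{\ell(\varphi_n)}\le K_2\frac{s_n^2\,(\varphi_{n+1}-\varphi_n)}{\ell(\varphi_n)}\le K_3\lambda^2\int_{\varphi_n}^{\varphi_{n+1}}\ell .$$

The constants $K_i$ do not depend on $n$, $k$ or $\lambda$. Choose $\lambda$ so small that $K_3\lambda\int_{-\infty}^1\ell\le\frac12$. Then $|J_n|\ge\lambda/2$, and so

$$s_n\ge\frac{\lambda\,\ell(\varphi_n)}{4K_0}.$$

By (ii), the increments of $\varphi_n$ are bounded below on $[-k,0]$ and are at most 1. Thus $\varphi_n$ reaches $[0,1]$, after at least $k$ steps. At that step $s_n\ge\lambda\min_{[0,1]}\ell/(4K_0)$, a positive bound independent of $k$.

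We have found arbitrarily long orbit segments in a fixed ball whose endpoints stay away from zero. A diagonal argument yields a backward orbit with nonzero endpoint. ∎

## C Proof of proposition 6

**Nilpotency.** The matrix $\mathbf W$ only connects each layer to the other, and the unit $\tau$ has no incoming internal weights. The three units of a triple $\psi$ have equal incoming internal weights and enter $Y$ with coefficients proportional to $1,-\frac12,-\frac12$. So the linear map from the second layer through the first and back is zero. Hence $\mathbf W^3=0$.

**The loop map.** Constants may now depend on $M$, but not on $a,\alpha,c,\kappa,\beta,\mu$. Put $\xi=\alpha w\tanh\beta u$, which ranges over $[-2\alpha,2\alpha]$, and $t=\alpha\mu\tau^2B^{(i)}$.

The function $\frac12[\tanh(t+\xi)+\tanh(t-\xi)]$ is odd in $t$, has slope $\operatorname{sech}^2\xi$ at zero, and has bounded derivatives. By (3),

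$$\tfrac12\sum_je_j(x_{ij}^++x_{ij}^-)=t\operatorname{sech}^2\xi\,\big(1+O(t^{14})\big).$$

Multiplying by $\alpha w^2/(\mu G_0)$ gives $F_u=g(u)H_u$, where

$$g(u)=\frac{\xi^2\operatorname{sech}^2\xi}{G_0},\qquad H_u(z)=B(z,\beta u)+O\big(\mu^{14}|B(z,\beta u)|^{15}\big).\tag{11}$$

The map $F_u(z)$ is bounded and jointly continuous, and $|B|=O(\min(1,|z|))$.

**(H1).** Let $\psi_9(y)=\tanh^2y\cdot\chi_9(y)$ be the coefficient of $t^9$ in $\psi(t,y)$. By (4) and (11), the expansion in (H1) holds with a uniform $C$ and with

$$c_u=c\,\frac{\chi_{11}(\beta u)}{\chi_{11}(0)},\qquad\kappa_u=\kappa\,\frac{\chi_9(\beta u)}{\chi_9(0)},\qquad\theta(u)=\Theta(\beta u),\qquad\Theta(y)=\frac{\psi_9(2y)}{4\psi_9(y)} .$$

The function $\Theta$ is even and analytic near zero, with $\Theta(0)=1$. For small $\beta$ all three quantities lie in the required ranges.

Moreover $\Theta$ is not constant. Otherwise analyticity would give $\psi_9(2y)=4\psi_9(y)$ on all of $\mathbb R$, whereas $\psi_9$ is bounded and not identically zero. So $\Theta'\ne0$ on $(0,\beta]$ for small $\beta$.

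**(H3).** For $\xi>0$, the function $\log(\xi^2\operatorname{sech}^2\xi)$ has negative second derivative. Its maximum is at the root $\xi_*\in(1,2)$ of $\xi\tanh\xi=1$. Hence

$$(|\xi|-\xi_*)^2=O(1-g(u))\qquad\text{for }|\xi|\le2M .$$

Let $u_*\in(0,1)$ be the input at which $\xi=\xi_*$. Since $d\xi/du\ge2\operatorname{sech}^21$, and $\theta(u)$ is even and uniformly Lipschitz, (H3) follows.

The input $u_*$ is a smooth function of $\alpha$ with negative derivative. Neither $u_*$ nor $\Theta$ involves $a$. This proves the claim about $\alpha\mapsto\theta(u_*)$.

**(H2).** We first show that $|\sigma(z,0)|<|z|$ for $z\ne0$. The function $\Xi$ is concave on $[0,\pi]$ and vanishes at both ends, so $0\le\Xi(t)<t$ on $(0,\pi]$. Oddness and periodicity give $|\Xi(t)|<|t|$ for all $t\ne0$.

Differentiating the classical formula $\tanh t=\int_0^\infty\frac{\sin\nu t}{\sinh(\pi\nu/2)}\,d\nu$ twice gives

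$$\chi(t,0)=\int_0^\infty\sin(\nu t)\,m(\nu)\,d\nu,\qquad m(\nu)=\frac{\nu^2}{2\sinh(\pi\nu/2)}>0 .$$

Here $\int_0^\infty\nu\,m(\nu)\,d\nu=\chi_1(0)=1$. Therefore

$$\Big|\sum_je_j\chi(jt,0)\Big|=\Big|\int_0^\infty\Xi(\nu t)\,m(\nu)\,d\nu\Big|<|t|\qquad(t\neq0),$$

which proves the claim.

Next we choose $c$. Let $H^0(z)=\sigma(z,0)+c\widehat P_0(z,0)$. Near zero,

$$|H^0(z)|^2\le s-2cs^6+c\cdot O(s^8).$$

This is less than $s$ on a range $0<s\le s_0$ independent of $c$. For $s\ge s_0$, the difference $|z|-|\sigma(z,0)|$ has a positive lower bound, and $\widehat P_0$ is bounded. So we can fix $c>0$ such that $|H^0(z)|<|z|$ for all $z\ne0$.

Formula (6) uses only (H1) and holds for $s\le1$. It gives

$$|H_u(z)|^2\le s+\kappa s^5/16-cs^6+O(s^8).$$

This is less than $s$ for $\kappa/c\le s\le s_1$, where $s_1>0$ depends only on $c$ and $C$.

For $s\ge s_1$, the difference $|z|-|H^0(z)|$ has a positive lower bound. As $\kappa,\beta,\mu\to0$, the map $H_u$ tends to $H^0$ uniformly in $z\in\mathbb R^4$ and in $u,a,\alpha$. This follows from (11) and from the fact that $\chi(t,y)\to\chi(t,0)$ uniformly in $t$ as $y\to0$. So (H2) holds for all sufficiently small $\kappa,\beta,\mu$. ∎

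## D Proof of proposition 1

Take $c$ and $C$ from Proposition 6. Fix $\kappa\le\kappa_0$, $\beta$ and $\mu$ small enough for that proposition, and write $\theta_\alpha=\theta(u_*)$. The diffeomorphism $\alpha\mapsto\theta_\alpha$ is now fixed. By Proposition 4 we can then choose an admissible $a$ so small that

$$R(\alpha)=\operatorname{rot}(\theta_\alpha)$$

is rational only on a set of measure less than $\eta$. The function $R$ is continuous and monotone, and takes no irrational value twice.

"(a)" and "(c)": A left-infinite state sequence determines a solution of (5). Conversely, a solution of (5) determines a state sequence through the formulas of Section 3.4. The zero solution exists for every input, and (5) treats even and odd times separately. So the network has echo states exactly when the family $F_u$ has no nonzero backward orbit. Proposition 5 gives (a), and (c) follows from the choice of $a$.

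"(b)": Let $I\subseteq[1,M]$ be a nondegenerate interval. If $R$ is constant on $I$, its value there is rational. Otherwise choose a rational number strictly between two values of $R$ on $I$. Its level set lies in $I$ and is a nondegenerate interval by Proposition 4(a). In either case $I$ contains an interval disjoint from $S$. ∎

## E Proofs of propositions 2 and 3

**Proposition 2.** Let $K$ be the closure of $S\cap[1,M]$. It is nonempty by Proposition 1(c). Every point of $K\setminus S$ is an endpoint of a rational level set of $R$, so $K\setminus S$ is countable.

On any neighbourhood of a point of $S\cap[1,M]$, the function $R$ takes a whole interval of values. The neighbourhood therefore contains further points of $S$. It also contains the level set of a rational number interior to that interval. The endpoints of this level set lie in $K\setminus S$, because $R$ takes irrational values arbitrarily close to them. Thus $K$ has no isolated points, and $K\setminus S$ is dense in $K$.

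"(a)": For $\alpha\notin S$ we have $\inf_h\delta_h(\alpha)>0$. Hence each of the relatively open sets

$$O_m=\{\alpha\in K:\delta_h(\alpha)>\varepsilon_h\text{ for some }h\ge m\}$$

contains $K\setminus S$ and is dense in $K$. By Baire's theorem, $\bigcap_mO_m$ remains dense in $K$ after the countable set $K\setminus S$ is removed.

"(b)": If $S$ were a countable union of closed sets, then $K\setminus S$ would be a countable dense $G_\delta$ subset of $K$. Baire's theorem excludes this. For every network, $S=\bigcap_m\bigcup_h\{\alpha:\delta_h(\alpha)<1/m\}$ is a countable intersection of open sets. ∎

**Proposition 3.** The certified scalings in $[1,M]$ belong to $S$, so by Proposition 1(b) they contain no nondegenerate interval. In case 1, only $\alpha=1$ can then be certified. In case 2, no scaling can be. In case 3, they form a finite union of points and intervals, because the real exponential field is o-minimal [15]. They are therefore finite in number. ∎
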